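# The Limits of Variance Reduction for Nearly Gaussian Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Control variates built from a Gaussian approximation remove all Monte Carlo error in the mean of a Gaussian target. We determine how small any method can make the error when the target is only nearly Gaussian. The targets are proportional to $\exp(-NU)$ on $\mathbb R^d$, where $N\ge d$, the Laplace approximation is known, and $U$ is strongly convex with derivatives of orders $2,\dots,2m+2$ bounded in operator norm. For fixed $m\ge1$ and $Cd^{m-1}\le n\le cd^m$ exact gradient evaluations, the minimax mean squared error for the posterior mean has order $(d/N)^{2m}/n$. The best worst-case gain over independent sampling is therefore of order $(N/d)^{2m-1}$, and it jumps at each power of the dimension. Hessian evaluations do not improve this rate, while density evaluations require $d$ times the budget. The normalized covariance obeys the same law, except that Hessians do save a factor of $d$ over gradients. The lower bounds cover all randomized adaptive algorithms, and higher-order Poisson control variates attain them without logarithmic factors.

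## 1 Introduction

A posterior expectation $\pi(F)$ is commonly estimated by averaging $F$ along a Markov chain $X_0,\dots,X_{n-1}$. An approximate solution of the Poisson equation supplies a control variate that can lower the variance of this average (Dellaportas and Kontoyiannis, 2012). Titsias, Alexopoulos, Liu and Dellaportas (2025) solve this equation for Gaussian targets by using Gaussian invariant proposals, such as that of their GI-MALA sampler,

$$q(y|x)=\mathcal N\big(y\,|\,x+\gamma A\nabla\log\pi(x),\,(2\gamma-\gamma^2)A\big).\tag{1}$$

For $F(x)=x$, and with its coefficients at their Gaussian values, their estimator averages

$$X_i+A\nabla\log\pi(X_i)-\gamma^{-1}\{1-\alpha(X_i,Y_i)\}(Y_i-X_i),\tag{2}$$

where $Y_i$ is the proposed state and $\alpha$ is the acceptance probability. If $\pi$ is Gaussian with covariance $A$, every term equals the mean. Their experiments on other targets give variance ratios of about 2 to 4 for logistic regression, and far larger ratios for nearly Gaussian Student targets. This raises two questions.

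(a) For a given distance from Gaussianity and a given budget, how much variance reduction is possible?

(b) Their samplers come in three versions, which use values, gradients or Hessians of $\log\pi$. What is each level of information worth?

We answer both questions for smooth, well-conditioned, log-concave posteriors with dimension $d$, sample size $N\ge d$ and known Laplace approximation. Here $n$ independent draws estimate the mean with squared error of order $(d/N)/n$. We show that the smallest worst-case error attainable with $n$ exact gradient evaluations has order

$$\frac{(d/N)^{2m}}{n}\qquad\text{when }Cd^{m-1}\le n\le cd^{m}.$$

This holds for each fixed $m$, given bounded derivatives up to order $2m+2$. The case $m=1$ is attained with the control variate $A\nabla\log\pi$ from (2). Thus no method improves on that control variate by more than a constant until the budget is of order $d$. At that budget a further factor $(N/d)^2$ becomes available, and the same happens at $d^2$, $d^3$ and so on. Hessians are worth no more than gradients for the mean, but each is worth $d$ gradients for the covariance.

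Gradient-based control variates go back to Assaraf and Caffarel (1999) and Mira et al. (2013). South et al. (2022) construct estimators that are exact in the Bernstein–von Mises limit, and Liu et al. (2026) use the estimator of Titsias et al. with transformed samplers. Our upper bound combines three existing ideas: perturbative solution of the Poisson equation (Roussel and Stoltz, 2019), random sampling of traces (Avron and Toledo, 2011) and multilevel simulation (Giles, 2008; Giles et al., 2020).

The closest work on this class of targets concerns Laplace expansions. Katsevich (2023) analyzes the leading correction to the mean. Katsevich and Katsevich (2026) obtain expansions of every order and show that their remainder bound for the log normalizing constant is sharp. These results take the derivative tensors at the mode as given, and they do not bound the error of other algorithms. Ge et al. (2020) prove a lower bound for all algorithms, but it concerns normalizing constants and has no large-sample parameter. To our knowledge, the joint dependence on $n$, $d$ and $N$ obtained here is new.

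### 1.1 Outline

Section 2 defines the targets and the levels of information. Section 3 constructs the estimators, Section 4 states the matching bounds, and Section 5 discusses their scope. Proofs are in the appendix.

## 2 Nearly Gaussian targets and three levels of information

We write $|\cdot|$ for the Euclidean norm of the entries of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm of a multilinear map. Fix integers $m\ge1$ and $J\ge2m+2$. Positive constants $c,C$ depend only on $J$ and may change from line to line. Let

$$\pi(x)\propto\exp\{-NU(x)\},\qquad x\in\mathbb R^d,\qquad \epsilon=\sqrt{d/N}\le1,$$

and denote the mean and covariance of $\pi$ by $\mu$ and $\Sigma$. The class $\mathcal U$ consists of the smooth functions $U$ that satisfy two assumptions.

**Assumption 1 (A1).** $U(0)=0$, $\nabla U(0)=0$ and $\nabla^2U(0)=I$.

**Assumption 2 (A2).** For all $x$, $\frac12I\preceq\nabla^2U(x)\preceq\frac32I$ and $\|\nabla^jU(x)\|\le1$ for $3\le j\le J$.

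By (A1), the Laplace approximation has been standardized to $\mathcal N(0,I/N)$. A draw from $\pi$ has length of order $\epsilon$. Over that distance the Hessian changes by $O(\epsilon)$, so $\epsilon$ measures the departure from Gaussianity.

**Definition 1.** A *query of order $r$* at $x$ returns $U(x)$ and its derivatives up to order $r$. An *algorithm* knows $d$ and $N$, makes at most $n$ queries and returns an estimate. Its query points and its estimate are arbitrary measurable functions of the earlier answers and an independent random seed.

Consider a Gaussian invariant sampler started at the mode, with a preconditioner that is fixed or computed from its queries. Together with any post-processing of its output, it is an algorithm of order $0$, $1$ or $2$. Each iteration, including burn-in, costs one query.

We estimate $\kappa_1=\mu$ and $\kappa_2=N\Sigma$. Set $|v|_*=|v|$ for vectors and $|M|_*=d^{-1/2}|M|$ for matrices, so that $|M|_*\le\|M\|$. The minimax risk is

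$$\mathcal R_{k,r}(n)=\inf_{\hat\kappa}\ \sup_{U\in\mathcal U}\ \mathrm E|\hat\kappa-\kappa_k|_*^2,$$

where the infimum is over algorithms with $n$ queries of order $r$. Our bounds depend on $k$ and $r$ only through the *effective budget* $\bar n=n/d^{\max(k-r,0)}$.

*Table 1: The effective budget $\bar n$.*

| | Values ($r=0$) | Gradients ($r=1$) | Hessians ($r=2$) |
|---|---|---|---|
| Mean ($k=1$) | $n/d$ | $n$ | $n$ |
| Covariance ($k=2$) | $n/d^2$ | $n/d$ | $n$ |

## 3 Reduced variance estimation

### 3.1 Control variates and the Poisson equation

Let $\mathcal Lf=N^{-1}\Delta f-Df[\nabla U]$ be the Langevin generator, applied entrywise. For smooth functions whose first two derivatives grow at most polynomially, integration by parts gives

$$\pi(g\,\mathcal Lf)=-N^{-1}\pi(\nabla f\cdot\nabla g).\tag{3}$$

In particular $\mathcal LG$ has mean zero for every polynomial $G$. The choice $G(x)=x$ gives $x+\mathcal LG=x-\nabla U(x)$, which is (2) with $A=I/N$ and without the rejection term.

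**Proposition 1.** *Let $v$ be the trace of the covariance of $X-\nabla U(X)$, where $X\sim\pi$. Then $v\le C\epsilon^4$ for all $U\in\mathcal U$. For each $d$ there is a $U\in\mathcal U$ with $v\ge c\epsilon^4$ for all sufficiently large $N$.*

For large $N$, this control variate therefore leaves a worst-case error of order $\epsilon^4/n$ at every budget, even with independent draws. To do better we solve the Gaussian Poisson equation again for the residual, and iterate.

### 3.2 Solutions of higher order

For $2\le j\le2m$ let $B_j=D^j(\nabla U)(0)$, a $j$-linear map into $\mathbb R^d$ of norm at most one. For $1\le s\le2m$ let

$$\rho_s(x)=\nabla U(x)-x-\sum_{j=2}^s\frac{B_j(x,\dots,x)}{j!}.$$

Taylor's theorem and (A2) give

$$\|D^j\rho_s(x)\|\le|x|^{s+1-j},\qquad j=0,1,2.\tag{4}$$

**Definition 2.** A *tree* is a multilinear map obtained from the identity on $\mathbb R^d$ by repeatedly substituting some $B_j$ for an argument and permuting the arguments. Its norm is at most one. A *monomial* of degree $a$, with $\ell$ loops and weight $w=a+2\ell$, is a function

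$$p(x)=N^{-\ell}\sum_{i_1,\dots,i_\ell=1}^d\tau(\underbrace{x,\dots,x}_{a},e_{i_1},e_{i_1},\dots,e_{i_\ell},e_{i_\ell}),\tag{5}$$

where $\tau$ is a tree and the $e_i$ are the coordinate vectors. We also allow $\tau$ one further argument, left free, which makes $p$ matrix valued. For $a\ge1$ and $w<q$, replacing one copy of $x$ in (5) by $\rho_{q-w}(x)$ gives a *remainder of order $q$*.

**Proposition 2.** *Let $q\le2m+1$ and let $p$ be a monomial of weight less than $q$. Then*

$$p+\mathcal LG=b+R,$$

*where $G$ is a linear combination of monomials of weight less than $q$, the constant $b$ is a combination of such monomials of degree zero, and $R$ is a combination of remainders of order $q$. The numbers of terms and the coefficients are bounded by $C$ and do not depend on $d$, $N$ or $U$.*

Taking $p(x)=x$ and $q=2m$ gives

$$\kappa_1=b+\pi(R).\tag{6}$$

### 3.3 The covariance

Let $(X_t)_{t\in\mathbb R}$ be the stationary solution of $dX_t=-\nabla U(X_t)\,dt+\sqrt{2/N}\,dW_t$. Let $\Phi_{s,t}$ be the derivative of $X_t$ with respect to $X_s$. It solves $\partial_t\Phi_{s,t}=-\nabla^2U(X_t)\Phi_{s,t}$, so $\|\Phi_{s,t}\|\le e^{-(t-s)/2}$. The matrix $V_t=\int_{-\infty}^t\Phi_{s,t}\,ds$ therefore satisfies

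$$\dot V_t=I-\nabla^2U(X_t)V_t,\qquad\|V_t\|\le2,\qquad\|\dot V_t\|\le4.$$

For vector-valued $f$ as in (3), the identity of Helffer and Sjöstrand (1994) reads

$$N\,\mathrm{Cov}\{f(X_0),X_0\}=\mathrm E[Df(X_0)V_0].\tag{7}$$

Indeed, by (3), the derivative of $\mathrm{Cov}\{f(X_t),X_0\}$ in $t$ is $-N^{-1}\mathrm E[Df(X_t)\Phi_{0,t}]$. Integrating over $t\ge0$ and using stationarity gives (7).

Apply Proposition 2 with $q=2m+1$ to write $x+\mathcal LG_0=b_0+R_0$. Taking the covariance with $x$, and using (3) and (7), gives $\kappa_2=\pi(DG_0)+\mathrm E[DR_0(X_0)V_0]$. The Jacobian $DG_0$ is a combination of matrix monomials of weight less than $2m$. A second application, with $q=2m$, gives matrix-valued $b$ and $R$ such that

$$\kappa_2=b+\mathrm E[R(X_0)+DR_0(X_0)V_0].\tag{8}$$

Every term in (6) and (8) has at most $m-1$ loops. Draw $\iota$ uniformly from $\{1,\dots,d\}^{m-1}$, independently of the diffusion. In each remainder, replace $N^{-\ell}\sum_{i_1,\dots,i_\ell}$ by $\epsilon^{2\ell}$ times the summand at $(\iota_1,\dots,\iota_\ell)$. This preserves expectations, and both identities take the form

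$$\kappa_k=b+\mathrm E\,\Psi(X_0,V_0;\iota),\qquad\Psi(0,0;\iota)=0.\tag{9}$$

For the mean, $\Psi$ does not depend on $V_0$.

### 3.4 Algorithmic summary with an example

**Step 1 (the deterministic part).** Compute $b$, summing over all loop indices. Each application of a $B_j$ is evaluated by finite differences.

**Step 2 (the chains).** At level $l\ge1$ set $\gamma=2^{-l}$, start from $Y_0=0$ and $Z_0=0$, and run

$$Y_{i+1}=Y_i-\gamma\nabla U(Y_i)+\sqrt{(2\gamma-\gamma^2)/N}\,\xi_i,\qquad Z_{i+1}=Z_i+\gamma\{I-\nabla^2U(Y_i)Z_i\}\tag{10}$$

for $4l2^l$ steps. The first recursion is the proposal (1) without an accept/reject step. The second is needed only for the covariance. The $\xi_i$ are the standardized increments of $W$ on $[-4l,0]$, which couples the levels. Let $\Psi_l$ be the value of $\Psi$ at the final state, with $\iota$ common to all levels, and let $\Psi_0=0$.

**Step 3 (the estimator).** Given $s\ge1$, for each $1\le l\le\lceil\frac23\log_2s\rceil$ average $\lceil s2^{-5l/4}\rceil$ independent copies of $\Psi_l-\Psi_{l-1}$. Use fresh randomness for each average. Return $b$ plus the sum of the averages.

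For example, take the mean with $m=2$. Then

$$b=-\frac1{2N}\sum_iB_2(e_i,e_i)=-\lim_{t\to0}\frac1{2Nt^2}\sum_i\{\nabla U(te_i)+\nabla U(-te_i)\}.$$

This is the skewness correction studied by Katsevich (2023), and it costs $2d$ gradients. The residual left for simulation has size $\epsilon^4$, compared with $\epsilon^2$ in Proposition 1.

## 4 Theory

Throughout this section $k\in\{1,2\}$, $r\in\{0,1,2\}$, $N\ge d$, and $\mathcal U$ is defined by (A1) and (A2) with $J\ge2m+2$.

### 4.1 Attainable error

**Theorem 1.** *If $\bar n\ge Cd^{m-1}$, then $\mathcal R_{k,r}(n)\le C(d/N)^{2m}/\bar n$.*

The constant $b$ alone has squared error $O(\epsilon^{4m})$. Simulating the residual divides this bound by $\bar n$, with no dimension-dependent cost for mixing.

### 4.2 A lower bound for all algorithms

**Theorem 2.** *If $1\le\bar n\le cd^m$, then $\mathcal R_{k,r}(n)\ge c(d/N)^{2m}/\bar n$.*

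Together the theorems give

$$\mathcal R_{k,r}(n)\asymp\frac{(d/N)^{2m}}{\bar n}\qquad\text{for }Cd^{m-1}\le\bar n\le cd^m.$$

To prove Theorem 2 we hide a small signal in a random polynomial of degree $2m+k$. The following proposition shows that, whichever points are queried, the signal can be changed without changing any answer. For $\alpha\in\{1,\dots,d\}^k$, let $e_\alpha$ be the corresponding coordinate tensor and put $x_\alpha=\langle e_\alpha,x^{\otimes k}\rangle$.

**Proposition 3.** *Given $n$ points of $\mathbb R^d$, there are an orthogonal projection $\Pi$ on $(\mathbb R^d)^{\otimes(m+k)}$ and tensors $S_\alpha$ with*

$$\sum_\alpha|S_\alpha|^2\le\operatorname{rank}\Pi\le d^k\bar n,$$

*such that the polynomials $w_\alpha(x)=x_\alpha|x|^{2m}-\langle S_\alpha,x^{\otimes(2m+k)}\rangle$ satisfy:*

*(i) each $w_\alpha$ vanishes at the $n$ points, together with its derivatives up to order $r$;*

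*(ii) $\langle x^{\otimes k},w(x)\rangle=Q(x)$, where $Q(x)=|(I-\Pi)x^{\otimes(m+k)}|^2$;*

*(iii) $|w(x)|\le|x|^{2m+k}$.*

Squares of polynomials that vanish at the nodes are a classical device in lower bounds for cubature (Stroud, 1971); see Vybíral (2020) for a related quantitative bound. Here they also explain why Hessians do not help for the mean. Squaring a double zero gives a fourth-order zero, so the perturbations that defeat gradient queries can be chosen to defeat Hessian queries as well.

## 5 Discussion

For the targets of Section 2, the Gaussian control variate of Titsias et al. gives the best possible order of error for the mean when $C\le n\le cd$ and the simulation follows Section 3.4. Theorems 1 and 2 quantify how far it can be improved at each larger polynomial budget, given enough smoothness. Theorem 2 also applies to their Metropolis estimator, although we have not determined the exact risk of that estimator.

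The results have three limitations. First, they are worst-case statements about black-box access, and structured models such as logistic regression may be easier. Second, the finite differences assume exact evaluations. Third, the constants depend on the smoothness order, and we have not tested the estimators numerically.

Step 1 queries points that a sampler would not visit. It remains open what rate is attainable when evaluations are allowed only along a given MCMC trajectory.

## A Proofs

### A.1 Preliminary bounds

**Moments.** Let $U\in\mathcal U$ and $X\sim\pi$. For integers $j\ge1$, the identity $\pi(\mathcal L|x|^{2j})=0$ and the bound $\langle x,\nabla U(x)\rangle\ge|x|^2/2$ give

$$\mathrm E|X|^{2j}\le\frac{2(d+2j-2)}N\,\mathrm E|X|^{2j-2}.$$

Integration by parts also gives $\epsilon^2=\mathrm E\langle X-\mu,\nabla U(X)-\nabla U(\mu)\rangle\le\frac32\operatorname{tr}\Sigma$. Hence

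$$\tfrac23\epsilon^2\le\operatorname{tr}\Sigma\le\mathrm E|X|^2\le2\epsilon^2,\qquad\mathrm E|X|^{2j}\le C_j\epsilon^{2j}.\tag{11}$$

We use the following concentration inequality (Bakry et al., 2014, Chapter 5). If a density has $-\nabla^2\log\pi\succeq aI$ with $a>0$, and $f$ is $L$-Lipschitz, then $\pi(e^{t(f-\pi(f))})\le e^{t^2L^2/(2a)}$ for all real $t$. With $a=N/2$ it yields

$$\mathrm E\langle u,X-\mu\rangle^{2j}\le C_j|u|^{2j}N^{-j},\qquad|\Sigma|\le2\epsilon^2/\sqrt d.\tag{12}$$

**Random polynomials.** Write $\|P\|_\circ=\sup_{|x|=1}|P(x)|$. Let $A$ be a tensor of order $1\le q\le J$ with independent standard normal entries. For unit vectors $x,y$,

$$\mathrm E\langle A,x^{\otimes q}-y^{\otimes q}\rangle^2=2(1-\langle x,y\rangle^q)\le q|x-y|^2.$$

The Sudakov–Fernique comparison with the process $\sqrt q\langle g,x\rangle$, where $g\sim\mathcal N(0,I)$, bounds the expected supremum of $\langle A,x^{\otimes q}\rangle$ by $\sqrt{qd}$. Consequently

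$$\mathrm E\|\langle A,x^{\otimes q}\rangle\|_\circ\le1+2\sqrt{qd}\le3\sqrt{Jd}.\tag{13}$$

**Perturbed potentials.** Put $K=24\sqrt J$. For a homogeneous polynomial $P$ of degree $3\le q\le J$, define

$$U_P(x)=\tfrac12|x|^2+\eta\,e^{-|x|^2}P(x).$$

This function satisfies (A1). Suppose that $\|P\|_\circ\le K$. Polarization gives $\|\nabla^jP(x)\|\le C|x|^{q-j}$ for $j\le q$, and we have $\|\nabla^je^{-|x|^2}\|\le C(1+|x|)^je^{-|x|^2}$ for $j\le J$. By the product rule, the derivatives of the perturbation up to order $J$ have norm at most $C\eta$. In particular $|x-\nabla U_P(x)|\le C\eta|x|$. Since $\mu=\pi(x-\nabla U_P)$, we conclude that

$$\|P\|_\circ\le K,\quad 0<\eta\le c\quad\Longrightarrow\quad U_P\in\mathcal U,\quad|\mu|\le C\eta\epsilon.\tag{14}$$

### A.2 Proof of Proposition 1

The upper bound follows from (4) with $s=1$ and from (11).

Now fix $d$ and $U$ and let $N\to\infty$. By dominated convergence, $\sqrt NX$ converges in law to $g\sim\mathcal N(0,I)$. Hence $N\{X-\nabla U(X)\}$ converges in law to $-\frac12B_2(g,g)$. Its fourth moments are bounded by (11), so $N^2v\to\frac12|\nabla^3U(0)|^2$.

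Take $P=d^{-1/2}\langle A,x^{\otimes3}\rangle$ with $A$ standard Gaussian. By (13), $\|P\|_\circ\le K$ with probability at least $7/8$. The squared norm of the symmetrization of $A$ is chi-squared with at least $d^3/6$ degrees of freedom, so it exceeds $cd^3$ with probability at least $1/2$. Choose $A$ with both properties and fix $\eta$ as in (14). Then $U_P\in\mathcal U$ and $|\nabla^3U_P(0)|^2\ge cd^2$. ∎

### A.3 Proof of Proposition 2

A monomial of degree zero is placed in $b$. Suppose that $p$ has degree $a\ge1$ and weight $w$, and put $s=q-w$. Since $Dp(x)[x]=a\,p(x)$,

$$p+\frac1a\mathcal Lp=\frac1{aN}\Delta p-\frac1a\sum_{j=2}^s\frac1{j!}Dp[B_j(x,\dots,x)]-\frac1aDp[\rho_s(x)].$$

The terms on the right have the following forms.

- $N^{-1}\Delta p$ is a sum of $a(a-1)$ monomials of weight $w$ and degree $a-2$.
- $Dp[B_j(x,\dots,x)]$ is a sum of $a$ monomials of weight $w+j-1$, which lies strictly between $w$ and $q$.
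- $Dp[\rho_s]$ is a sum of $a$ remainders of order $q$.

The claim follows by downward induction on the weight and, within each weight, upward induction on the degree. No coefficient in this recursion involves $d$, $N$ or $U$. ∎

### A.4 Proof of Theorem 1

**Discretization error.** Suppose that vectors or matrices satisfy $u_{i+1}=A_iu_i+\delta_i+M_i$. Assume that $u_i$ and $A_i$ are determined by the past, that $\|A_i\|\le1-\gamma/2$ with $\gamma\le1$, and that $M_i$ has conditional mean zero. Expand the square, and use $(1-\gamma/2)^2\le1-3\gamma/4$ and $2ab\le\gamma a^2/4+4b^2/\gamma$. This gives

$$\mathrm E|u_{i+1}|_*^2\le(1-\gamma/2)\,\mathrm E|u_i|_*^2+6\gamma^{-1}\mathrm E|\delta_i|_*^2+2\,\mathrm E|M_i|_*^2.\tag{15}$$

Write $H=\nabla^2U$ and $t_i=-4l+i\gamma$. By (A2), $\|I-\gamma H\|\le1-\gamma/2$, and hence $\|Z_i\|\le2$.

First take $u_i=(Y_i-X_{t_i})/\epsilon$. Then $A_i$ is the average of $I-\gamma H$ over the segment from $X_{t_i}$ to $Y_i$, and

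$$\epsilon(\delta_i+M_i)=\int_{t_i}^{t_{i+1}}\{\nabla U(X_t)-\nabla U(X_{t_i})\}\,dt+\frac{\sqrt{2-\gamma}-\sqrt2}{\sqrt N}\,(W_{t_{i+1}}-W_{t_i}).$$

Apply Itô's formula to the integrand. Assign its drift to $\delta_i$ and all the martingale terms to $M_i$. Since $|\mathcal L\nabla U(x)|\le\epsilon^2+\frac94|x|$, (11) gives $\mathrm E|\delta_i|^2\le C\gamma^4$. The Itô isometry gives $\mathrm E|M_i|^2\le C\gamma^3$. By (15),

$$\mathrm E|u_i|^2\le C(e^{-i\gamma/2}+\gamma^2).$$

Next take $\tilde u_i=Z_i-V_{t_i}$, with $A_i=I-\gamma H(Y_i)$. Now $\delta_i+M_i$ is the integral over $[t_i,t_{i+1}]$ of

$$H(X_t)(V_t-V_{t_i})+\{H(X_t)-H(X_{t_i})\}V_{t_i}+\{H(X_{t_i})-H(Y_i)\}V_{t_i}.$$

The first and third terms have operator norms at most $6\gamma$ and $2|u_i|$. Apply Itô's formula to $H(X_t)-H(X_{t_i})$. Its drift is controlled by $\|\mathcal LH(x)\|\le\epsilon^2+\frac32|x|$. Its martingale part has mean square at most $2\epsilon^2\gamma$ in the norm $|\cdot|_*$, because $\|\partial_jH\|\le1$ for each $j$. Thus

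$$\mathrm E|\delta_i|_*^2\le C\gamma^2(\gamma^2+\mathrm E|u_i|^2),\qquad\mathrm E|M_i|_*^2\le C\gamma^3,$$

and (15) gives $\mathrm E|\tilde u_i|_*^2\le C\{(1+i\gamma)e^{-i\gamma/2}+\gamma^2\}$.

At the final state $(Y,Z)$ we have $i\gamma=4l$. The total error $\mathcal E=|Y-X_0|/\epsilon+|Z-V_0|_*$ therefore satisfies $\mathrm E\,\mathcal E^2\le C4^{-l}$.

**Error in the residual.** By (4), the $j$th derivative of a sampled remainder of order $q$ has norm at most $C(\epsilon+|x|)^{q-j}$ for $j\le2$. Hence, with $\Psi_\infty=\Psi(X_0,V_0;\iota)$,

$$|\Psi_l-\Psi_\infty|_*\le C\epsilon^{2m}\,\Gamma\,\mathcal E,\qquad\Gamma=(1+|Y|/\epsilon+|X_0|/\epsilon)^{2m}.$$

As a function of the $\xi_i$, the vector $Y$ has squared Lipschitz constant at most $(2\gamma/N)\sum_{j\ge0}(1-\gamma/2)^{2j}\le3\epsilon^2$. Also $\mathrm E|Y|\le C\epsilon$ by the previous step. Gaussian concentration and (11) then bound each fixed moment of $\Gamma$ and $\mathcal E$ by a constant. Hölder's inequality gives $\mathrm E[\Gamma^2\mathcal E^2]\le(\mathrm E\,\mathcal E^2)^{3/4}(\mathrm E[\Gamma^8\mathcal E^2])^{1/4}$, so

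$$\mathrm E|\Psi_l-\Psi_\infty|_*^2\le C\epsilon^{4m}2^{-3l/2},\qquad l\ge0.\tag{16}$$

By (9) and (16), the estimator of Step 3 has squared bias at most $C\epsilon^{4m}/s$. Its variance is at most $C\epsilon^{4m}s^{-1}\sum_l2^{-l/4}\le C\epsilon^{4m}/s$.

**Cost when $r\ge k$.** The vector $B_j(v_1,\dots,v_j)$ is approximated by

$$t^{-j}\sum_{S\subseteq\{1,\dots,j\}}(-1)^{j-|S|}\,\nabla U\Big(t\sum_{i\in S}v_i\Big).$$

Since $j+2\le J$, the error is at most $t\sum_i|v_i|\prod_i|v_i|$. A vector-valued summand of a monomial or remainder therefore costs $C$ gradients.

For a matrix-valued summand, follow the path from the free argument to the root of the tree. This expresses the summand as a product of at most $C$ matrices, each of the form $B_j(v_1,\dots,v_{j-1},\cdot)$ or $D\rho_s(x)$. Each such matrix is obtained from $C$ Hessians by the same differences.

Step 1 thus costs $Cd^{m-1}$ queries. Steps 2 and 3 cost at most

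$$C\sum_{1\le l\le\lceil(2/3)\log_2s\rceil}(s2^{-5l/4}+1)\,l\,2^l\le Cs.$$

For $t\le1$, the finite differences change the output by at most $t$ times a polynomial in the norms of the final states, uniformly over $\mathcal U$. We choose $t$ small enough that this change has mean square at most $\epsilon^{4m}/s$.

**Cost when $r<k$.** By (A2), $d+1$ values approximate a gradient and $d+1$ gradients approximate a Hessian. The error can be made smaller than any $\zeta\in(0,1]$, uniformly in $x$ and $U$.

Fix $d,N,s,t$ and the sampled indices. Every query point, and the output, is a polynomial in the earlier answers and the Gaussian variables. The true gradient and Hessian are uniformly Lipschitz and are known at the origin. By induction over the queries, errors of size $\zeta$ in the answers change the output by at most $\zeta$ times a polynomial in the norms of the Gaussian variables. This polynomial can be chosen independently of $U$. For small enough $\zeta$, the change has mean square at most $\epsilon^{4m}/s$.

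In all cases the cost is at most $Cd^{\max(k-r,0)}(d^{m-1}+s)$. When $\bar n\ge Cd^{m-1}$, we may take $s\ge1$ proportional to $\bar n$. ∎

### A.5 Proof of Proposition 3

Let $\phi(x)=x^{\otimes(m+k)}$ and $r'=\min(r,k)$. Let $\Pi$ project onto the span of the partial derivatives of $\phi$ of order $r'$ at the given points. Its rank is at most $nd^{r'}=d^k\bar n$. By Euler's identity for homogeneous functions, the span also contains the derivatives of lower order. Thus $(I-\Pi)\phi$ vanishes at each point, together with its derivatives up to order $r'$.

If $r\le k$, set

$$w_\alpha(x)=\langle(I-\Pi)\phi(x),\,e_\alpha\otimes x^{\otimes m}\rangle.$$

This has the required form, and the entries of the $S_\alpha$ are the entries of $\Pi$. Hence $\sum_\alpha|S_\alpha|^2=\operatorname{rank}\Pi$. Properties (i) and (ii) follow from the definition. Property (iii) holds because the tensors $e_\alpha\otimes x^{\otimes m}$ are orthogonal and have length $|x|^m$.

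The remaining case is $k=1$, $r=2$. Here $(I-\Pi)\phi$ has a zero of order at least two at each point, so $Q$ has a zero of order at least four. Set $w=\nabla Q/(2m+2)$. Then (i) holds, and (ii) is Euler's identity. Property (iii) follows from

$$|\nabla Q|\le2|\phi|\,\|D\phi\|\le(2m+2)|x|^{2m+1}.$$

Finally, $Q(x)=|x|^{2m+2}-\langle S,x^{\otimes(2m+2)}\rangle$, where $S$ is the symmetrization of $\Pi$ viewed as a tensor. The $S_\alpha$ are the slices of $S$, and $|S|^2\le|\Pi|^2=\operatorname{rank}\Pi$. ∎

### A.6 Proof of Theorem 2

The argument is a conditional version of the van Trees inequality (Gill and Levit, 1995).

**The prior.** Let $\omega=(A,\Theta)$ consist of independent standard Gaussian tensors of orders $2m+k$ and $k$. Define

$$P_\omega(x)=d^{-1/2}\big\{\langle A,x^{\otimes(2m+k)}\rangle+\bar n^{-1/2}\langle\Theta,x^{\otimes k}\rangle|x|^{2m}\big\}.$$

Run the algorithm on the potential $U_{P_\omega}$, and write $\kappa(\omega)$ for the quantity to be estimated. We extend the algorithm arbitrarily to answers that cannot arise from $\mathcal U$. Put

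$$\psi(\omega)=\max\{0,\,1-\|P_\omega\|_\circ/K\}.$$

Since $\|P_\omega\|_\circ\le\sqrt2|\omega|$, the function $\psi$ is $1$-Lipschitz. By (13), $\mathrm E\psi\ge3/4$, and so $\mathrm E\psi^2\ge1/2$. By (14), the potential belongs to $\mathcal U$ whenever $\psi>0$. The worst-case risk is therefore at least $\mathrm E[\psi^2|\hat\kappa-\kappa|_*^2]$.

**Directions that the queries miss.** Let $\mathcal F$ be generated by the seed and all the answers. Each answer is an affine function of $\omega$, and that function is determined by the seed and the earlier answers. Conditioning a standard Gaussian on an affine subspace on the value of a fixed affine map gives a standard Gaussian on the resulting subspace. By induction, given $\mathcal F$,

$$\omega=\bar\omega+\xi,$$

where $\bar\omega$ is fixed and $\xi$ is standard Gaussian on the common kernel $\mathcal K$ of the linear parts of the queries. This is the usual description of adaptive information under a Gaussian prior (Traub et al., 1988).

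Apply Proposition 3 to the query points, and set

$$v_\alpha=\sqrt d\,(-S_\alpha,\ \sqrt{\bar n}\,e_\alpha).$$

These vectors are $\mathcal F$-measurable, and $P_{v_\alpha}=w_\alpha$. By property (i), $v_\alpha\in\mathcal K$. Moreover

$$\sum_\alpha|v_\alpha|^2\le2\bar n\,d^{k+1}.\tag{17}$$

**A lower bound for the mean of $Q$.** Fix the query points and any $\omega$ with $\psi(\omega)>0$. Let $\pi$ be the corresponding target and $p=m+k$. In this step and the next, expectations are taken under $\pi$. Let $X\sim\pi$, put $Y=X-\mu$, and let $Y'$ be an independent copy of $Y$. By (11) and (12), the matrix $M=\mathrm E[Y^{\otimes p}(Y^{\otimes p})^\top]$ satisfies

$$|M|^2=\mathrm E\langle Y,Y'\rangle^{2p}\le CN^{-p}\epsilon^{2p}=Cd^{-p}\epsilon^{4p}.$$

Hence

$$\mathrm E|\Pi Y^{\otimes p}|^2=\langle\Pi,M\rangle\le(\operatorname{rank}\Pi)^{1/2}|M|\le C(\bar n/d^m)^{1/2}\epsilon^{2p}.$$

Also $|X^{\otimes p}-Y^{\otimes p}|\le p|\mu|(|X|+|\mu|)^{p-1}$, which has $L^2$ norm at most $C\eta\epsilon^p$ by (14). Jensen's inequality and (11) give $\mathrm E|X^{\otimes p}|^2\ge(2/3)^p\epsilon^{2p}$. By the triangle inequality,

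$$\pi(Q)^{1/2}\ge\big\{(2/3)^{p/2}-C(\bar n/d^m)^{1/4}-C\eta\big\}\epsilon^p.$$

When $\eta$ and $\bar n/d^m$ are small enough, $\pi(Q)\ge\frac14(2/3)^p\epsilon^{2p}$.

Since $Q(x)\le|x|^{2p}$, (11) shows that the region $|x|>a\epsilon$ contributes at most $C\epsilon^{2p}/a^2$ to $\pi(Q)$. Outside this region $e^{-|x|^2}\ge e^{-a^2}$, because $\epsilon\le1$. Taking $a$ to be a large constant gives

$$\pi(e^{-|x|^2}Q)\ge2c_1\epsilon^{2p},\tag{18}$$

where $c_1>0$ does not depend on $\eta$.

**Sensitivity of the estimand.** Put $f(x)=x-\mu$ if $k=1$, and $f(x)=(x-\mu)^{\otimes2}-\Sigma$ if $k=2$. Write $\kappa^\alpha$ for the entries of $\kappa$. Differentiation under the integral gives

$$\sum_\alpha\partial_{v_\alpha}\kappa^\alpha=-\eta N^k\,\pi\big(e^{-|x|^2}\langle f,w\rangle\big).$$

By property (ii), $\langle f,w\rangle=Q+\langle f-x^{\otimes k},w\rangle$. By property (iii), (11), (12) and (14),

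$$\pi\big(|\langle f-x^{\otimes k},w\rangle|\big)\le C(\eta+d^{-1/2})\epsilon^{2p}.$$

The hypothesis $1\le\bar n\le cd^m$ forces $d\ge c^{-1/m}$. We may therefore fix $\eta$ and $c$ so small that (18) holds and the last bound is at most $c_1\epsilon^{2p}$. Since $N^k\epsilon^{2k}=d^k$, we obtain

$$-\sum_\alpha\partial_{v_\alpha}\kappa^\alpha\ge c_1\eta\,d^k\epsilon^{2m}\qquad\text{wherever }\psi>0.\tag{19}$$

**Integration by parts.** Given $\mathcal F$, both $\hat\kappa$ and the $v_\alpha$ are fixed. The map $\kappa$ is smooth in the coefficients of $P_\omega$, and $\psi$ restricts those coefficients to a compact set. Hence $\psi^2(\kappa^\alpha-\hat\kappa^\alpha)$ is a bounded Lipschitz function of $\xi$. Gaussian integration by parts along $v_\alpha\in\mathcal K$ gives

$$\mathrm E[\psi^2\,\partial_{v_\alpha}\kappa^\alpha\mid\mathcal F]=\mathrm E\big[\psi(\kappa^\alpha-\hat\kappa^\alpha)\{\psi\langle v_\alpha,\xi\rangle-2\partial_{v_\alpha}\psi\}\mid\mathcal F\big].$$

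The factor in braces has conditional $L^2$ norm at most $3|v_\alpha|$. Sum over $\alpha$, and apply (17), (19) and the Cauchy–Schwarz inequality:

$$c_1\eta\,d^k\epsilon^{2m}\,\mathrm E[\psi^2\mid\mathcal F]\le3\,(2\bar n\,d^{k+1})^{1/2}\,\mathrm E[\psi^2|\hat\kappa-\kappa|^2\mid\mathcal F]^{1/2}.$$

Take expectations, and use Jensen's inequality and $\mathrm E\psi^2\ge1/2$. This gives

$$\mathrm E[\psi^2|\hat\kappa-\kappa|^2]\ge c\,d^{k-1}\epsilon^{4m}/\bar n.$$

Since $|\cdot|_*^2=d^{1-k}|\cdot|^2$ and $\epsilon^2=d/N$, the theorem follows. ∎
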